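# RISK-SENSITIVE ORDINAL OPTIMIZATION OF QUEUEING NETWORKS UNDER SHAPE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study fixed-budget selection of the queueing design least likely to produce a delay above a large threshold. Error rates that do not deteriorate with the threshold have been derived from parametric models. We show that shape assumptions suffice. The designs are stable networks of single-server stations, such as tandem, fork–join and finite-buffer systems, with known structure, independent inputs and a unique fastest tail decay. If service times are new better than used and the interarrival laws obey a known bound, then delay samples alone give an exponentially small error probability, at a threshold-independent rate. If the inputs are observed and have log-concave densities, we find the exact optimal rate for every static allocation. Log-concave maximum likelihood attains it, no consistent rule exceeds it, and it has a positive limit as the threshold grows. When only light tails may be assumed, the best rate tends to zero, even for M/M/1 queues.

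## 1 INTRODUCTION

A designer comparing service systems often cares most about the chance of a very long delay. Such delays may never occur during testing, so the comparison must rest on a link between typical and extreme behavior. Ahn and Kim (2023) formulate this task as *risk-sensitive ordinal optimization*. They show that if one counts exceedances, the exponential decay rate of the probability of false selection (PFS) vanishes as the threshold grows. They obtain a threshold-independent rate by assuming a parametric loss distribution and ranking maximum likelihood estimates of a *tail parameter*. They leave open the case of unknown or partially known distributions.

Queueing design, one of their motivating applications, falls in this open case. The input laws are seldom known to belong to a parametric family, and the delay law of a network is seldom available in closed form. In this paper, we replace the parametric model by a qualitative assumption on the inputs and prove three results.

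1. **A threshold-independent rate needs no parametric model.** It can be obtained from delay samples alone, given the network structure, service times that are new better than used, and a bound on the interarrival law (Theorem 2).
2. **With observed log-concave inputs, the optimal rate can be determined exactly.** For each static allocation, one rule attains it at all instances satisfying our standing assumptions. As the threshold grows, it converges to the rate of ranking tail parameters, so this surrogate loses nothing in the limit (Theorem 4).
3. **Light tails alone are not enough.** For inputs such as gamma or Weibull laws, a policy that must be correct on all light-tailed instances has a rate at most polynomially larger than the rare-event probability of the runner-up. This holds even if it sees the inputs and samples adaptively (Theorem 1).

Our framework is the large deviations approach of Glynn and Juneja (2004). The closest nonparametric work on tail-based selection is Ahn and Kim (2025). It treats regularly varying losses, and its PFS decays at speed $T^\delta$, $\delta<1$, in the budget $T$. Nonparametric estimation of queueing tails is studied by Glynn and Torres (1996). Large deviations for estimated decay rates are obtained for bounded increments by Duffy and Metcalfe (2005) and Duffy and Meyn (2011). Henkes et al. (2026) treat nonparametric ruin models under a known bound on a superlinear exponential moment. Both conditions exclude exponential service times. Theorem 4 includes them and requires no known constants.

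Our main statistical tool is a large deviation principle for the log-concave maximum likelihood estimator (MLE). It carries an idea of Kester and Kallenberg (1986) to this infinite-dimensional class: maximum likelihood has optimal large deviations in families closed under geometric mixtures. The proof uses the envelope argument of Wald (1949) and the characterization of the MLE by Dümbgen and Rufibach (2009). On the queueing side, logarithmic tail asymptotics for fixed input laws are known (Glynn and Whitt 1994; Lelarge 2007). We need a version in which the input laws vary with the threshold.

Section 2 formulates the problem and proves the first and third results. Section 3 derives the optimal rate. Section 4 evaluates it for Markovian designs, and Section 5 concludes. Proofs are in Appendix A.

## 2 PROBLEM FORMULATION

We first describe one network with $m$ stations. Number the customers $t=1,2,\dots$ backward from a tagged arrival. Customer $t$ has an interarrival time $A_t\sim Q_0$ and service times $S_t=(S_{t,1},\dots,S_{t,m})$, with $S_{t,j}\sim Q_j$. These variables are nonnegative and mutually independent. Write $Q=(Q_0,\dots,Q_m)$ and $\bar Q_j(s)=Q_j((s,\infty))$.

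Let $D_n=D_n(S_1,\dots,S_n)$ be the time needed to clear $n$ customers released together into the empty network. The functions $D_n$ are known and satisfy the following conditions.

- **(N1)** $D_n(0)=0$, and raising one service time by $h\ge0$ raises $D_n$ by an amount in $[0,h]$.
- **(N2)** $D_{n+n'}(S_1,\dots,S_{n+n'})\le D_n(S_1,\dots,S_n)+D_{n'}(S_{n+1},\dots,S_{n+n'})$.
- **(N3)** $D_n\ge\sum_{t\le n}S_{t,j}$ for every station $j$.

The loss is the stationary delay, and its risk at threshold $\nu$ is its tail probability:

$$X=\sup_{n\ge0}L_n,\qquad L_0=0,\quad L_n=D_n-\sum_{t\le n}A_t,\qquad p(\nu;Q)=\mathrm P(X>\nu).$$

For a single queue, $D_n=\sum_{t\le n}S_{t,1}$ and $X$ is the waiting time. For first-come-first-served tandem, fork–join and finite-buffer networks, $D_n$ is the length of a longest path in a precedence graph (Baccelli et al. 1992). It is then convex and satisfies (N1)–(N3), and $X$ is the time from an arrival until all earlier customers have left.

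For $\theta\ge0$, put $\Lambda_n(\theta;Q)=n^{-1}\log\mathrm E e^{\theta L_n}$. By (N2), the limit $\Lambda=\lim_n\Lambda_n=\inf_n\Lambda_n$ exists. Define scores in $[0,\infty]$ by

$$\gamma(\nu;Q)=-\frac1\nu\log p(\nu;Q),\qquad \gamma(\infty;Q)=\sup\big(\{0\}\cup\{\theta>0:\Lambda(\theta;Q)<0\}\big).$$

A larger score means a smaller risk, and $1/\gamma(\infty;Q)$ is the tail parameter. We call $Q$ *stable* if $\gamma(\infty;Q)>0$. If the service times are *light-tailed*, meaning that each has a finite exponential moment, then stability is equivalent to $\mathrm EL_n<0$ for some $n$.

There are $k\ge2$ designs, which may have different structures. Design $i$ has unknown input laws $P_i=(P_{i,j})_j$. We write $p_i(\nu)$ and $\gamma_i(\nu)$ for its true risk and score, and $\gamma_i=\gamma_i(\infty)$.

A law $G$ is *new better than used* (NBU) if $\bar G(s+t)\le\bar G(s)\bar G(t)$ for all $s,t\ge0$. This includes deterministic times and all laws with increasing failure rate. Let $\mathcal N$ be the set of $Q$ whose service laws are NBU and whose interarrival law has a density and finite variance. All sets of laws carry the weak topology.

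**Assumption 1** For every $i$, $P_i\in\mathcal N$ and $0<\gamma_i<\infty$. One design $b$ satisfies $\gamma_b>\max_{i\ne b}\gamma_i$.

We consider two kinds of data. Under *delay sampling*, which is the sampling model of Ahn and Kim (2023), one unit of budget yields an independent copy of a design's loss. Under *input sampling*, it yields one customer's record $(A_t,S_t)$, as when a design is tested and its arrivals and services are logged.

A policy $\pi$ spends $T$ units and selects a design. It is *static* with allocation $\alpha$ if it takes $n_i=\lfloor\alpha_iT\rfloor$ samples from design $i$, where $\alpha_i>0$ and $\sum_i\alpha_i=1$. Let $\mathrm{PFS}_\nu$ be the probability that the selected design does not maximize $\gamma_i(\nu)$, and put

$$R_\nu(\pi)=\limsup_{T\to\infty}-\frac1T\log\mathrm{PFS}_\nu .$$

A policy is *consistent at $\nu$* on a class if $\mathrm{PFS}_\nu\to0$ at every instance in the class whose designs are all stable.

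### 2.1 Inefficiency without Shape Information

Input records might seem to remove the rare-event difficulty, since they determine the entire delay law. The next theorem shows that they do not, unless the policy may rely on further structure.

**Theorem 1** Let Assumption 1 hold, and suppose that $-\log\bar P_{b,1}(s)$ is finite and grows at most polynomially. Consider input sampling and the class of all instances with light-tailed service times. There are constants $C,c$ such that, for all sufficiently large finite $\nu$, every policy that is consistent at $\nu$ on this class satisfies

$$R_\nu(\pi)\le C\nu^c\min_{i\ne b}p_i(\nu).$$

Every policy that is consistent at $\infty$ on this class has $R_\infty(\pi)=0$.

The bound decays exponentially in $\nu$. Its proof plants a small mass of very long service times, in the manner of Glynn and Juneja (2015).

### 2.2 Reformulation with Shape Information

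The NBU property rules out this perturbation.

**Proposition 1** Let $Q^r\to Q$ in $\mathcal N$. Then $\gamma(\nu;Q^r)\to\gamma(\nu;Q)$ for every $\nu\in(0,\infty]$. Moreover, $\gamma(\nu_r;Q^r)\to\gamma(\infty;Q)$ whenever $\nu_r\to\infty$.

Two effects combine here. The NBU property prevents a nearby law from having a much heavier tail. A nearby law can have a much lighter tail, but this has little effect on the score, because long delays build up over many customers.

Under Assumption 1, it follows that $b$ is the unique least risky design for all $\nu$ beyond some $\nu_0$.

Proposition 1 also makes delay samples sufficient. Let $\mathcal N_B$ consist of the $Q\in\mathcal N$ whose interarrival density and second moment are at most $B$. For each design, fix an enumerated countable dense subset of $\mathcal N_B$. Put

$$d(f,g)=\int_0^\infty|f(v)-g(v)|e^{-v}\,dv,$$

and let $\hat p_i$ be the empirical survival function of the delays of design $i$. Let $\tilde Q_i$ be the first element of the subset that minimizes $d(p_i(\cdot;Q),\hat p_i)$ to within $1/n_i$. The *minimum-distance rule* selects a maximizer of $\gamma_i(\infty;\tilde Q_i)$.

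**Theorem 2** (Selection from delays) Let Assumption 1 hold, with every $P_i\in\mathcal N_B$ for a known $B$. There is $\eta>0$, depending on the instance and $B$ but not on $\nu$, such that the static minimum-distance rule satisfies

$$\sup_{\nu\ge\nu_0}\mathrm{PFS}_\nu\le2\sum_{i=1}^ke^{-2\eta^2n_i}\qquad\text{whenever }\min_in_i>1/\eta .$$

The input laws need not be identifiable from the delays.

## 3 ORDINAL OPTIMIZATION BASED ON LOG-CONCAVE LIKELIHOOD

We now consider input sampling and seek the best possible rate. Let $\mathcal L$ be the set of laws on $[0,\infty)$ with a log-concave density. It contains the exponential, uniform and truncated normal laws, and the gamma and Weibull laws with shape at least one. Its members are NBU and have finite variance. We call $Q$ *log-concave* if all its components belong to $\mathcal L$.

### 3.1 Large Deviations of the Estimator

Given $n\ge2$ independent observations from $P\in\mathcal L$, let $\hat P_n$ maximize the likelihood over all log-concave densities. This estimator has no tuning parameter and is computed by convex optimization. Write $\mathrm{KL}$ for relative entropy.

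**Theorem 3** (Large deviations of the log-concave MLE) For every $P\in\mathcal L$, the function $\mathrm{KL}(\cdot\|P)$ has compact sublevel sets in $\mathcal L$. For every Borel set $E\subseteq\mathcal L$,

$$-\inf_{G\in E^\circ}\mathrm{KL}(G\|P)\le\liminf_n\frac1n\log\mathrm P(\hat P_n\in E)\le\limsup_n\frac1n\log\mathrm P(\hat P_n\in E)\le-\inf_{G\in\bar E}\mathrm{KL}(G\|P),$$

where the interior and closure are taken in $\mathcal L$.

The rate function is that of Sanov's theorem. The gain over the empirical distribution is that $\hat P_n$ stays in a space on which the tail parameter is continuous.

### 3.2 The Optimal Rate Function

Suppose that every $P_i$ is log-concave, and let $\hat P_i$ collect the MLEs of its components. The *likelihood rule at $\nu$* selects a maximizer of $\gamma_i(\nu;\hat P_i)$. Define

$$K_i(Q)=\sum_j\mathrm{KL}(Q_j\|P_{i,j}),\qquad I_{i,\nu}(x)=\inf\{K_i(Q):Q\text{ log-concave},\ \gamma_i(\nu;Q)=x\}.$$

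Call $\nu\in(0,\infty]$ *admissible* if all the scores $\gamma_i(\nu)$ are positive and have a unique maximizer $b_\nu$. All sufficiently large $\nu$, including $\infty$, are admissible. For such $\nu$, set

$$\rho_\nu(\alpha)=\min_{i\ne b_\nu}\ \min_{\gamma_i(\nu)\le x\le\gamma_{b_\nu}(\nu)}\big\{\alpha_{b_\nu}I_{b_\nu,\nu}(x)+\alpha_iI_{i,\nu}(x)\big\}.\tag{1}$$

**Theorem 4** (Optimal rate) Let Assumption 1 hold with log-concave inputs, and consider input sampling. Let $\nu$ be admissible.

(a) The likelihood rule at $\nu$ with static allocation $\alpha$ is consistent at $\nu$ on the log-concave class, and

$$\lim_{T\to\infty}-\frac1T\log\mathrm{PFS}_\nu=\rho_\nu(\alpha)>0.$$

(b) Let $\pi$ be any policy that is consistent at $\nu$ on the log-concave class. If $\pi$ is static with allocation $\alpha$, then $R_\nu(\pi)\le\rho_\nu(\alpha)$. If it is adaptive, then $R_\nu(\pi)\le k\,\rho_\nu(1/k,\dots,1/k)$.

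(c) As $\nu\to\infty$, $\rho_\nu(\alpha)\to\rho_\infty(\alpha)>0$. The likelihood rule at $\infty$ has rate $\rho_\infty(\alpha)$ at every threshold $\nu\ge\nu_0$.

Part (b) allows the competing rule to be tailored to the threshold. Part (c) shows that such tailoring gains nothing in the limit over ranking tail parameters.

The function $\rho_\nu$ is a minimum of linear functions of $\alpha$, so the rate-optimal allocation solves a concave maximization problem. That allocation depends on the unknown inputs. We do not claim that estimating it sequentially preserves its rate; even in parametric problems, no adaptive policy does so at all instances when $k\ge3$ (Goldberger 2026). Equal allocation requires no such knowledge, and by (b) it is within a factor $k$ of every consistent policy.

## 4 MARKOVIAN DESIGNS

We now evaluate (1) at $\nu=\infty$, to see what is lost by not knowing the parametric family. For a nonnegative random variable $Z$, let

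$$C_Z(u)=\sup_{t\ge0}\{-tu-\log\mathrm Ee^{-tZ}\}.$$

**Theorem 5** (Explicit rate functions) Let the hypotheses of Theorem 4 hold.

(a) Suppose that design $i$ has exponential inputs and convex $D_n$. Let $P_i^u$ be obtained by multiplying the mean of input $j$ by $u_j>0$. For $0<x\le\gamma_i$,

$$I_{i,\infty}(x)=\inf\Big\{\sum_j(u_j-\log u_j-1):\gamma_i(\infty;P_i^u)=x\Big\}.$$

(b) Suppose that design $i$ is a single queue with log-concave inputs $A$ and $S$. For $\gamma_i\le x<\infty$,

$$I_{i,\infty}(x)=\inf_{u>0}\big\{C_{e^{xS}}(u)+C_{e^{-xA}}(1/u)\big\}.$$

The summand in (a) is the gamma rate function of Ahn and Kim (2023, Theorem 2) with unit shape. So if the best design is Markovian with convex $D_n$, its term in (1) is exactly what it would be if the exponential family were known. The entire cost of not knowing the family comes from the inferior designs. This cost changes character at load one half.

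**Corollary 1** Consider two M/M/1 queues with arrival rate $\lambda$ and service rates $\mu$ and $\mu+\delta$. Fix $\lambda$, $\mu$ and $\alpha$, with $\tau=\lambda/\mu<1$. As $\delta\downarrow0$,

$$\rho_\infty(\alpha)\asymp\begin{cases}\delta^2,&\tau>1/2,\\ \delta^2/\log(1/\delta),&\tau=1/2,\\ \delta^{1/\tau},&\tau<1/2,\end{cases}$$

where $\asymp$ denotes equality up to positive constant factors.

Above load one half, log-concavity thus gives the parametric order $\delta^2$. The critical load is the point at which $e^{(\mu-\lambda)S}$ ceases to have finite variance, a familiar boundary for empirical estimators of decay rates. By Theorem 4(b), no rule that is consistent on the log-concave class can avoid the slowdown below it.

## 5 CONCLUDING REMARKS

For the networks considered here, a qualitative assumption on the inputs makes extreme delay risks comparable at a rate that does not depend on their rarity. With observed log-concave inputs, the best rate for each static allocation is (1). The optimal rate under delay sampling remains open, since Theorem 2 gives no explicit constant. Our arguments also do not cover dependent inputs or heavy-tailed service times.

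## A PROOFS OF THEORETICAL RESULTS

Throughout, $M_j(\theta)=\int e^{\theta s}Q_j(ds)$.

*Proof of Proposition 1.*

**Step 1: Exponential bounds.** For $j\ge1$, let $\bar\theta_j=\sup_{s>0}\{-s^{-1}\log\bar Q_j(s)\}\in(0,\infty]$, and put $\bar\theta=\min_j\bar\theta_j$. Given $0<\theta'<\bar\theta$, choose a continuity point $s_0>0$ of $\bar Q_j$ with $\bar Q_j(s_0)<e^{-\theta's_0}$. This inequality also holds for $Q^r_j$ when $r$ is large. The NBU property then gives

$$\max\{\bar Q_j(s),\bar Q^r_j(s)\}\le e^{\theta's_0}e^{-\theta's},\qquad s\ge0.\tag{2}$$

By (N1) and (N3),

$$\max_{j\ge1}\log M_j(\theta)\le\Lambda_n(\theta;Q)-\log M_0(-\theta)\le\sum_{j\ge1}\log M_j(\theta).\tag{3}$$

Hence $\Lambda=\Lambda(\cdot;Q)$ is finite on $[0,\bar\theta)$. It is strictly convex there, being the sum of a convex function and $\log M_0(-\theta)$. Since $\bar Q_j(s)\ge e^{-\bar\theta_js}$, it tends to infinity at $\bar\theta$ if $\bar\theta<\infty$.

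Write $\gamma=\gamma(\infty;Q)$. We conclude that $\Lambda<0$ on $(0,\gamma)$. If $\gamma<\infty$, then also $\gamma<\bar\theta$, $\Lambda(\gamma)=0$, and $\Lambda>0$ on $(\gamma,\bar\theta)$.

**Step 2: Convergence uniformly in $n$.** Fix $0<\theta<\bar\theta$. By (2) and dominated convergence,

$$\epsilon_r:=\max_{j\ge1}\ \theta\int_0^\infty e^{\theta s}|\bar Q_j^r(s)-\bar Q_j(s)|\,ds\to0.$$

Fix all inputs except one service time $s$. By (N1), $e^{\theta L_n}$ is a constant times an absolutely continuous function $g(s)$ with $g(0)=1$ and $0\le g'(s)\le\theta e^{\theta s}$. The integrals of $g$ under $Q_j^r$ and $Q_j$ are at least one, and they differ by at most $\epsilon_r$. Their ratio therefore lies between $e^{-\epsilon_r}$ and $e^{\epsilon_r}$. Replacing the laws of the $mn$ service times one at a time gives

$$\sup_n|\Lambda_n(\theta;Q^r)-\Lambda_n(\theta;Q)|\le m\epsilon_r+|\log M_0^r(-\theta)-\log M_0(-\theta)|\to0.\tag{4}$$

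Together with convexity and the signs found in Step 1, this proves $\gamma(\infty;Q^r)\to\gamma$. It also shows that, for $0<\theta<\gamma$, there are $C,c>0$ with

$$\mathrm E^re^{\theta L_n}\le Ce^{-cn}\qquad\text{for all }n\text{ and all large }r.\tag{5}$$

Here $\mathrm E^r$ and $\mathrm P^r$ refer to $Q^r$. The same bound holds under $Q$.

**Step 3: Growing thresholds.** A union bound and (5) give $p(\nu;Q^r)\le C'e^{-\theta\nu}$. Thus $\liminf_r\gamma(\nu_r;Q^r)\ge\gamma$.

For the reverse inequality, suppose that $\gamma<\infty$. Choose $\theta\in(\gamma,\bar\theta)$ at which $\Lambda$ is differentiable. Then $x=\Lambda'(\theta)>0$. Fix $0<\eta<x$ and let $n=\lceil\nu_r/(x-\eta)\rceil$.

Tilt $\mathrm P^r$ by $e^{\theta L_n}$. For small $h>0$, the tilted probability of $L_n\ge n(x+\eta)$ is at most

$$\exp\big(n[\Lambda_n(\theta+h;Q^r)-\Lambda_n(\theta;Q^r)-h(x+\eta)]\big),$$

which tends to zero by (4). The event $L_n\le n(x-\eta)$ is handled in the same way, using $\theta-h$. Undoing the tilt yields

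$$p(\nu_r;Q^r)\ge\mathrm P^r(|L_n/n-x|<\eta)\ge(1-o(1))\,e^{n\Lambda_n(\theta;Q^r)-n\theta(x+\eta)}.$$

Since $\Lambda(\theta)>0$, we obtain $\limsup_r\gamma(\nu_r;Q^r)\le\theta(x+\eta)/(x-\eta)$. Let $\eta\downarrow0$, and then let $\theta\downarrow\gamma$ through points of differentiability.

**Step 4: A fixed finite threshold.** Because $A_1$ has a density, no $L_n$ has an atom at $\nu$. Hence, for every $N$,

$$\mathrm P^r\Big(\max_{n\le N}L_n>\nu\Big)\to\mathrm P\Big(\max_{n\le N}L_n>\nu\Big).$$

In particular, $\liminf_rp(\nu;Q^r)\ge p(\nu;Q)$. If $\gamma>0$, then (5) controls the indices $n>N$ uniformly, so $p(\nu;Q^r)\to p(\nu;Q)$.

If $\gamma=0$, it suffices to show that $X=\infty$ almost surely. In this case $\mathrm EL_n\ge0$ for all $n$; otherwise $\Lambda(\theta)\le\Lambda_n(\theta)<0$ for small $\theta>0$. The Efron–Stein inequality and (N1) give $\operatorname{Var}D_n\le Cn$. Thus $D_n\ge\mathrm ED_n-\sqrt{2Cn}$ with probability at least $1/2$.

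Independently, by the central limit theorem, the event

$$\sum_{t\le n}A_t\le n\mathrm EA_1-(\sqrt{2C}+1)\sqrt n$$

has a positive limiting probability. Therefore $\liminf_n\mathrm P(L_n\ge\sqrt n)>0$, and so $\mathrm P(X=\infty)>0$. By (N1), $\{X=\infty\}$ is a tail event, so it has probability one. □

Step 4 also shows that if $Q\in\mathcal N$ has a positive score at some threshold, then $Q$ is stable.

We use the following standard change-of-measure bound, with $K_i$ defined as in Section 3.2.

**Lemma 1** Under input sampling, let $b_\nu$ be the unique best design at $\nu$. Suppose that, under an instance $(Q_i)_i$, the policy $\pi$ selects $b_\nu$ with probability tending to zero. Then $R_\nu(\pi)\le\max_iK_i(Q_i)$. If $\pi$ is static, then $R_\nu(\pi)\le\sum_i\alpha_iK_i(Q_i)$.

*Proof of Lemma 1.* Let $N_i$ be the number of samples from design $i$, and let $E$ be the event that $b_\nu$ is not selected. The chain rule and the data-processing inequality give

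$$\sum_i\mathrm E_Q[N_i]\,K_i(Q_i)\ge\mathrm P_Q(E)\log(1/\mathrm{PFS}_\nu)-\log2.$$

Divide by $T$ and use $\mathrm P_Q(E)\to1$. □

*Proof of Theorem 1.* Write $G=P_{b,1}$, and let $G_s$ be $G$ conditioned on $(s,\infty)$. Form $Q$ from $P_b$ by replacing $G$ with $(1-\epsilon)G+\epsilon G_s$. Leave the other designs unchanged. The new law is light-tailed, and convexity of relative entropy gives

$$K_b(Q)\le\epsilon\log(1/\bar G(s)).\tag{6}$$

Since $G$ is NBU, the mean of $G_s$ is at most $s+O(1)$. By (N1), the replacement raises $\mathrm EL_n$ by at most $n\epsilon(s+O(1))$. So $Q$ is eventually stable when $s\to\infty$ and $\epsilon s\to0$.

For finite $\nu$, let $a$ be a median of $P_{b,0}$. Take $s=\nu+a$ and $\epsilon=3\min_{i\ne b}p_i(\nu)$. By Proposition 1, $\epsilon s\to0$. Since $X\ge S_{1,1}-A_1$,

$$p_b(\nu;Q)\ge\epsilon/2>\min_{i\ne b}p_i(\nu).$$

Thus $b$ is no longer optimal. Lemma 1 and (6) prove the first assertion.

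For $\nu=\infty$, fix $0<\theta<\theta'<\max_{i\ne b}\gamma_i$ and take $\epsilon=e^{-\theta s}$. The lower bound in (3) gives $\Lambda(\theta';Q)\ge(\theta'-\theta)s-O(1)$, which is positive for large $s$. Then $\gamma_b(\infty;Q)\le\theta'$, so $b$ is not optimal. The bound (6) tends to zero as $s\to\infty$. □

*Proof of Theorem 2.* Fix a design and omit its index. We claim that, for $Q^r\in\mathcal N_B$,

$$d\big(p(\cdot;Q^r),p(\cdot;P)\big)\to0\quad\Longrightarrow\quad\gamma(\infty;Q^r)\to\gamma(\infty;P).\tag{7}$$

From any subsequence, extract one along which $p(v;Q^r)\to p(v;P)$ for almost every $v$. Put $a=\sqrt{2B}$. Markov's inequality gives $Q_0^r([0,a])\ge1/2$, so by (N3),

$$\bar Q_j^r(v+a)\le2p(v;Q^r),\qquad j\ge1.$$

Since $p(v;P)\to0$ as $v\to\infty$, the service laws are tight. The interarrival laws are tight as well. The NBU inequality and both bounds defining $\mathcal N_B$ are preserved under weak limits. A further subsequence therefore converges to some $Q\in\mathcal N_B$.

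By Proposition 1 and right-continuity, $p(\cdot;Q)=p(\cdot;P)$. Letting the threshold grow gives $\gamma(\infty;Q)=\gamma(\infty;P)$. Finally, $\gamma(\infty;Q^r)\to\gamma(\infty;Q)$ along this subsequence. This proves (7).

Choose $\eta>0$ such that, for every design, a distance of at most $3\eta$ in (7) forces a score error below $\frac12\min_{i\ne b}(\gamma_b-\gamma_i)$. By Proposition 1, the map $Q\mapsto p(\cdot;Q)$ is continuous for $d$. The infimum over the dense subset is therefore at most $d(p_i,\hat p_i)$, and

$$d\big(p_i(\cdot;\tilde Q_i),p_i\big)\le2d(\hat p_i,p_i)+1/n_i.$$

So the rule selects $b$ if $\sup_v|\hat p_i(v)-p_i(v)|\le\eta$ for all $i$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), this fails for design $i$ with probability at most $2e^{-2n_i\eta^2}$. □

*Proof of Theorem 3.* We use upper semicontinuous versions of densities and two published facts.

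- **(F1)** If log-concave laws converge weakly to a law with a density, then that law is log-concave, and the densities converge at every continuity point of its density (Cule and Samworth 2010, Proposition 2; Schuhmacher et al. 2011, Theorem 2.1).
- **(F2)** For distinct observations $Z_1,\dots,Z_n$, the MLE $\hat f$ exists and is unique. Its logarithm is finite and piecewise linear on $[\min_tZ_t,\max_tZ_t]$, and $\hat f$ vanishes elsewhere. If $\log\hat f+\epsilon\varphi$ is concave for some $\epsilon>0$, then $n^{-1}\sum_t\varphi(Z_t)\le\int\varphi\hat f$ (Dümbgen and Rufibach 2009, Theorems 2.1 and 2.2).

Let $f$ be the density of $P$. Taking $\varphi=\log f-\log\hat f$ on the range of the data gives the known inequality (see Kim et al. 2018)

$$\mathrm{KL}(\hat P_n\|P)\le\frac1n\sum_{t=1}^n\log\frac{\hat f(Z_t)}{f(Z_t)}\quad\text{almost surely}.\tag{8}$$

**Step 1: A local upper bound.** Fix $G\in\mathcal L$ with density $g$. For a ball $U$ around $G$, let $g_U$ be the pointwise supremum of the densities in $U$. This function is measurable, because its strict superlevel sets are unions of nondegenerate intervals. By (F1), $g_U\downarrow g$ almost everywhere as $U$ shrinks.

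Choose $x_1<x_2<x_3$ in the interior of the support of $g$, and a continuity point $x_4>x_3$ with $g(x_4)<g(x_3)/2$. For small $U$, all densities in $U$ are close to $g$ at these four points. By log-concavity, the first three values give a common upper bound on $[0,x_4]$. The last two give a common exponentially decaying bound beyond $x_4$. Dominated convergence now yields $\int g_U\to1$.

Let $c<\mathrm{KL}(G\|P)$ and $\eta>0$. By lower semicontinuity, we can choose $U$ such that $\mathrm{KL}(\cdot\|P)>c$ on $U$ and $\int g_U\le e^\eta$. Then (8) and Markov's inequality give

$$\mathrm P(\hat P_n\in U)\le\mathrm P\Big(\prod_t\frac{g_U(Z_t)}{f(Z_t)}\ge e^{nc}\Big)\le e^{-n(c-\eta)}.$$

Finite covers give the upper bound for compact sets.

**Step 2: Exponential tightness.** Let $\mathcal K_H$ consist of the laws in $\mathcal L$ whose mean and density are at most $H$. It is compact by tightness and (F1). By (F2), the mean of $\hat P_n$ equals the sample mean. Since $P$ is light-tailed, the probability that this mean exceeds $H$ decays at an exponential rate that tends to infinity with $H$.

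Let $h=\hat f(x_0)$ be the maximum of $\hat f$, and put $u(x)=\log(h/\hat f(x))$. Integrating between $x_0$ and $x$ and using log-concavity gives

$$1\ge h|x-x_0|\,\frac{1-e^{-u(x)}}{u(x)}\ge\frac{h|x-x_0|}{1+u(x)}.$$

The log-concave density $\frac12\hat f((x+x_0)/2)$ is at least $\frac12\hat f(x)e^{u(x)/2}$. Its likelihood cannot exceed that of $\hat f$, so $n^{-1}\sum_tu(Z_t)\le2\log2$. Hence $\sum_t|Z_t-x_0|\le3n/h$. Pairing the observations, we obtain

$$\mathrm P(h>H)\le\mathrm P\Big(\sum_{t\le n/2}|Z_{2t-1}-Z_{2t}|\le\frac{3n}H\Big)\le e^{3n}\big(\mathrm Ee^{-H|Z_1-Z_2|}\big)^{\lfloor n/2\rfloor}.$$

The last expectation tends to zero as $H\to\infty$. This proves exponential tightness, which extends the upper bound to closed sets.

**Step 3: The lower bound.** On a compact set not containing $P$, the function $\mathrm{KL}(\cdot\|P)$ has a positive infimum. Steps 1 and 2 therefore show that $\hat P_n\to P$ in probability, for every $P\in\mathcal L$.

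Let $E$ be open and $G\in E$. Under $G$, the event $\{\hat P_n\in E\}$ has probability tending to one. The data-processing inequality, used as in Lemma 1, gives

$$\liminf_n\frac1n\log\mathrm P(\hat P_n\in E)\ge-\mathrm{KL}(G\|P).$$

Finally, apply this bound to the complement of $\mathcal K_H$. By Step 2, each sublevel set of $\mathrm{KL}(\cdot\|P)$ lies in some $\mathcal K_H$. Being closed, it is compact. □

By Theorem 3, independence, Proposition 1 and the contraction principle, $\gamma_i(\nu;\hat P_i)$ satisfies a large deviation principle on $[0,\infty]$ with speed $n_i$ and rate function $I_{i,\nu}$. The infimum defining $I_{i,\nu}$ is attained when finite. In particular, $I_{i,\nu}$ vanishes only at $\gamma_i(\nu)$.

**Lemma 2** Let $P_i$ be log-concave and $\nu\in(0,\infty]$.

(i) $I_{i,\nu}$ is nonincreasing on $[0,\gamma_i(\nu)]$ and nondecreasing on $[\gamma_i(\nu),\infty]$.

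(ii) Let $Q$ be log-concave, with $K_i(Q)<\infty$ and $0<\gamma_i(\nu;Q)<\infty$. Form $Q^t$ by multiplying the interarrival density by $e^{-ta}$ and normalizing. Then $Q^t$ is log-concave and $\gamma_i(\nu;Q^t)<\gamma_i(\nu;Q)$ for $t>0$. As $t\downarrow0$, $Q^t\to Q$ and $K_i(Q^t)\to K_i(Q)$.

*Proof of Lemma 2.* (i) Consider one input, with true density $f$ and an alternative log-concave density $g$ such that $\mathrm{KL}(g\|f)<\infty$. For $0<t<1$, the density $g_t\propto g^tf^{1-t}$ is log-concave. It minimizes $t\,\mathrm{KL}(\cdot\|g)+(1-t)\mathrm{KL}(\cdot\|f)$, so comparison with $g$ gives $\mathrm{KL}(g_t\|f)\le\mathrm{KL}(g\|f)$.

As $t$ decreases from one to zero, $g_t$ moves continuously from $g$ to $f$ conditioned on the support of $g$. Enlarging this interval continuously then leads to $f$, while decreasing the relative entropy. Thus each sublevel set of $K_i$ is path-connected and contains $P_i$. Its image under the continuous score is an interval containing $\gamma_i(\nu)$, which proves (i).

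(ii) Log-concavity is clear. The likelihood ratio $dQ_0^t/dQ_0$ is uniformly bounded for $t\le1$ and tends to one, which gives both limits. By Chebyshev's association inequality, the tilt does not decrease the integral of a bounded nonincreasing function. It strictly increases the integral unless the function is constant on the interior $O$ of the support of $Q_0$.

For $\nu=\infty$, apply this to $e^{-xa}$, where $x=\gamma_i(\infty;Q)$. We obtain $\Lambda(x;Q^t)>\Lambda(x;Q)=0$, so the score strictly decreases.

For finite $\nu$, let $Y=\sup_{n\ge1}(L_n+A_1)$. It is independent of $A_1$, and it is finite almost surely because $Q$ is stable. Put $h(a)=\mathrm P_Q(Y>\nu+a)$. Stochastically shorter interarrival times make $Y$ stochastically larger, so

$$p(\nu;Q^t)\ge\int h\,dQ_0^t,\qquad p(\nu;Q)=\int h\,dQ_0.$$

It remains to show that $h$ is not constant on $O$.

If it were, its value would be $p(\nu;Q)\in(0,1)$, and $Y$ would almost surely avoid the open interval $\nu+O$. Condition on the inputs of all customers beyond the first $N$. By (N1), $Y$ is a continuous function of the remaining inputs, which have a positive density on an open box. For almost every value of the conditioning, this function must avoid $\nu+O$ on the whole box. By connectedness, it stays on one side of $\nu+O$.

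So for $a\in O$, the event $\{Y>\nu+a\}$ is independent of the first $N$ customers, for every $N$. Its probability is then zero or one, a contradiction. □

*Proof of Theorem 4.* In this proof, write $b$ for $b_\nu$. All true scores are finite: if $p_i(\nu)=0$ at some finite threshold, Proposition 1 would give $\gamma_i=\infty$. By Lemma 2(i),

$$\rho_\nu(\alpha)=\min_{i\ne b}\ \inf_{0\le x\le y\le\infty}\{\alpha_bI_{b,\nu}(x)+\alpha_iI_{i,\nu}(y)\}.\tag{9}$$

Indeed, replacing both $x$ and $y$ by the point of $[\gamma_i(\nu),\gamma_b(\nu)]$ nearest to $x$ increases neither term. Also, $\rho_\nu(\alpha)>0$, because the two rate functions are lower semicontinuous and have no common zero.

We first prove (b). We may assume that $\rho_\nu(\alpha)<\infty$. Choose $i$ and $x\in(0,\infty)$ attaining (1), and choose $Q_b,Q_i$ attaining $I_{b,\nu}(x)$ and $I_{i,\nu}(x)$. Consider the instance with inputs $Q_b^t$ for design $b$, $Q_i$ for design $i$, and the true inputs for all other designs.

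For small $t>0$, all its scores are positive, so all its designs are stable. By Lemma 2(ii), design $b$ is not optimal in this instance. Applying Lemma 1 and letting $t\downarrow0$ gives the static bound. For an adaptive policy, use the minimizers corresponding to equal allocation. Then

$$R_\nu(\pi)\le K_b(Q_b)+K_i(Q_i)=k\,\rho_\nu(1/k,\dots,1/k).$$

For (a), consistency follows from consistency of the MLE and Proposition 1. A false selection implies that $\gamma_b(\nu;\hat P_b)\le\gamma_i(\nu;\hat P_i)$ for some $i\ne b$. This is a closed condition on two independent estimators. The large deviation upper bound and (9) give

$$\liminf_{T\to\infty}-\frac1T\log\mathrm{PFS}_\nu\ge\rho_\nu(\alpha).$$

Part (b) gives the reverse inequality.

For (c), recall that the best design is the same for all $\nu\ge\nu_0$. Suppose that $\nu_r\to\infty$ and $\rho_{\nu_r}(\alpha)\to\ell<\infty$. Along a subsequence, the minimizing index $i$ is fixed. By compactness of the sublevel sets, we may also assume that the minimizing laws converge to some $Q_b,Q_i$. Proposition 1 gives $\gamma_b(\infty;Q_b)=\gamma_i(\infty;Q_i)$. Lower semicontinuity and (9) then give $\rho_\infty(\alpha)\le\ell$. Hence $\liminf_\nu\rho_\nu(\alpha)\ge\rho_\infty(\alpha)$.

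Conversely, suppose that $\rho_\infty(\alpha)<\infty$, and take the laws $Q_b^t,Q_i$ constructed for (b) at $\nu=\infty$. By Proposition 1, $\gamma_b(\nu;Q_b^t)<\gamma_i(\nu;Q_i)$ for all large $\nu$. Thus, by (9),

$$\limsup_{\nu\to\infty}\rho_\nu(\alpha)\le\alpha_bK_b(Q_b^t)+\alpha_iK_i(Q_i).$$

Letting $t\downarrow0$ proves the convergence. Finally, the likelihood rule at $\infty$ has the same false-selection event at every $\nu\ge\nu_0$, so (a) gives the last assertion. □

*Proof of Theorem 5.* (a) We have $K_i(P_i^u)=\sum_j(u_j-\log u_j-1)$, so the right side is at least $I_{i,\infty}(x)$.

Conversely, take a log-concave $Q$ with score $x$, and replace each component by the exponential law with the same mean. This does not increase $K_i$, since the exponential law maximizes entropy for a given mean. An NBU law is smaller in convex order than the exponential law with the same mean (Shaked and Shanthikumar 2007, Section 3.A). Since $e^{\theta L_n}$ is convex in each input, the replacement does not decrease $\Lambda$. The new score is therefore at most $x$.

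Now move the means linearly toward their true values. The cost does not increase, and by continuity the score passes through $x$.

(b) By Lemma 2(i), the constraint defining $I_{i,\infty}(x)$ can be relaxed to $\gamma_i(\infty;Q)\ge x$. By Step 1 of the proof of Proposition 1, this is equivalent to $M_1(x)M_0(-x)\le1$. That is, $M_1(x)\le u$ and $M_0(-x)\le1/u$ for some $u>0$.

For an atomless $Z\ge0$, the least relative entropy needed to make its mean at most $u$ is $C_Z(u)$. When finite, it is attained by tilting with $e^{-tZ}$ for some $t\ge0$ (Csiszár 1975). Here the tilting factors are $\exp(-te^{xs})$ and $\exp(-te^{-xa})$. Both are log-concave, so the minimizers belong to $\mathcal L$. □

*Proof of Corollary 1.* Let $w(\delta)$ denote the claimed order, and put $\gamma=\mu-\lambda$. The two scores are $\gamma_i=\gamma$ and $\gamma_b=\gamma+\delta$. By Lemma 2(i),

$$\min\{\alpha_bI_{b,\infty}(\gamma+\delta/2),\ \alpha_iI_{i,\infty}(\gamma+\delta/2)\}\le\rho_\infty(\alpha)\le I_{i,\infty}(\gamma+\delta).$$

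Changing the score of an M/M/1 queue by $\delta/2$ requires changing one of its two rates by at least $\delta/4$. Theorem 5(a) therefore gives $I_{b,\infty}(\gamma+\delta/2)\ge c\delta^2$. Since $w(\delta)=O(\delta^2)$, it suffices to show that $I_{i,\infty}(\gamma+h)\asymp w(h)$ as $h\downarrow0$.

Put $x=\gamma+h$ and $Z=e^{xS}$. Then

$$\mathrm EZ\cdot\mathrm Ee^{-xA}-1=\frac{\lambda\mu}{(\lambda-h)(\mu+h)}-1\asymp h.$$

In Theorem 5(b), one of the two means must thus fall by at least a constant times $h$. Lowering $\mathrm EZ$ alone by a larger constant times $h$ suffices. By Pinsker's inequality, lowering the mean of the bounded variable $e^{-xA}$ by order $h$ costs at least $ch^2$. It remains to show that $C_Z(\mathrm EZ-c'h)\asymp w(h)$ for every fixed $c'>0$.

Let $W=Z-\mathrm EZ$ and $\ell(t)=\log\mathrm Ee^{-tW}$. The variable $W$ is bounded below, uniformly for small $h$. Hence

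$$\ell(t)\asymp\mathrm E\min\{t^2W^2,\ t|W|\},\qquad0<t\le1/2.$$

Now $Z$ is Pareto with index $\mu/x=1/(1-\tau)+O(h)$, and $t^{O(h)}\asymp1$ for $h^{1/\tau}\le t\le1/2$. On this range, $\ell(t)$ therefore has order $t^2$, $t^2\log(1/t)$ or $t^{1/(1-\tau)}$ in the three cases.

The function $\ell(t)/t$ is increasing. It crosses both $c'h/2$ and $c'h$ at values of $t$ of order $h$, $h/\log(1/h)$ or $h^{(1-\tau)/\tau}$, respectively. Consequently, $\sup_{t\ge0}\{c'ht-\ell(t)\}$ has the order of $h$ times these values, which is $w(h)$. □
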